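# Growth of the strength estimate in the Ewens–Pitman model: What infinite exchangeability allows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the Maximum Likelihood Estimator $\hat\theta_n$ of the Ewens–Pitman strength parameter can be when the data are assumed only to be infinitely exchangeable. A probability law $\mu$ on $[0,1]$ arises as the limit law of the growth exponent of $\hat\theta_n$ if and only if $\int_{(0,1]}(1-\beta)^{-1}\mu(d\beta)\le1$. In particular, growth like $n^{\beta+o(1)}$, which has been associated with a failure of infinite exchangeability, can occur with limiting probability $1-\beta$ and no more. We further show that $\hat\theta_n$ can stay above a nondecreasing function $f$ if and only if $\sum_n\log f(n)/(n\log^2n)<\infty$. No regular variation and no convergence of the frequency spectrum are assumed. Both results rest on an inequality between the best-fitting discounts and the expected number of blocks, which holds for every finite exchangeable sample.

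## 1 Introduction

### 1.1 Background and motivations

The Ewens–Pitman (EP) model is a family of random partitions indexed by a discount $\alpha$ and a strength $\theta$; see Pitman (2006). Its Maximum Likelihood Estimator (MLE) $(\hat\alpha_n,\hat\theta_n)$ has been studied for data that follow a power law. Koriyama et al. (2026) treat the well-specified case, where $\hat\theta_n$ has a finite random limit. Franssen and van der Vaart (2022) and Balocchi et al. (2026) treat independent samples with regularly varying frequencies.

The closest work to ours is Ascolani et al. (2026). They assume that the number of blocks $K_n$ grows like $n^\gamma\ell(n)$, with $\ell$ slowly varying, and that the normalized frequency spectrum converges quickly enough. The limiting spectrum then selects a discount $\alpha^*$. If $\alpha^*<\gamma$, they prove that $\hat\theta_n=n^{\beta+o_p(1)}$ with $\beta=(\gamma-\alpha^*)/(1-\alpha^*)$, and they find growing estimates in three datasets. Using a theorem of Schweinsberg (2010), they also note that infinite exchangeability forces $\alpha^*=\gamma$ under their assumptions. Accordingly, they attribute polynomial growth to data that are not infinitely exchangeable.

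That argument combines exchangeability with regular variation, and an exchangeable sequence need not have the latter property. Its spectrum may keep changing with the sample size; see Gnedin et al. (2007) for examples and Dębowski (2023) for evidence in texts. We therefore ask which growth of $\hat\theta_n$ is compatible with infinite exchangeability alone. To our knowledge this question has not been considered.

### 1.2 Preview of our contributions

Theorem 1 identifies all limit laws of the growth exponent of $\hat\theta_n$. Polynomial growth turns out to be possible, and for a small exponent it can have probability close to one. Its probability can never tend to one. Theorem 2 gives an integral test for the rates that $\hat\theta_n$ can exceed at all large sample sizes.

The restrictions come from Theorem 3, which states that for any exchangeable sample the best-fitting discount is, on average over sample sizes, at least the growth exponent of the expected number of blocks. Theorem 4 turns this into an almost sure bound on the path $(\hat\theta_n)_n$. To show that nothing else is restricted, in Section 3 we introduce frequencies with a varying exponent, and Theorem 5 computes $\hat\theta_n$ for them.

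## 2 The strength estimate under infinite exchangeability

### 2.1 The possible growth of the Maximum Likelihood Estimator

Let $X_{1:n}$ have $K_n$ distinct values, with multiplicities $N_{1,n},\dots,N_{K_n,n}$, and let $M_{r,n}$ be the number of multiplicities equal to $r$. With $(x)_m=x(x+1)\cdots(x+m-1)$, the EP likelihood is

$$
\frac{\prod_{i=1}^{K_n-1}(\theta+i\alpha)}{(\theta+1)_{n-1}}\prod_{j=1}^{K_n}(1-\alpha)_{N_{j,n}-1},\qquad 0\le\alpha<1,\quad\theta>-\alpha. \tag{1}
$$

If $1<K_n<n$, this function tends to zero as $\theta\to\infty$, $\alpha\to1$ or $\theta+\alpha\to0$, so its maximum is attained. Let $(\hat\alpha_n,\hat\theta_n)$ be any maximizer, and put $\hat\theta_n=0$ if $K_n\in\{1,n\}$. Writing $\log^+t=\log\max\{t,1\}$, define the growth exponent

$$
\hat\beta_n=\min\left\{1,\frac{\log^+\hat\theta_n}{\log n}\right\}.
$$

**Theorem 1.** *Let $\mu$ be a probability law on $[0,1]$. There is an infinitely exchangeable sequence for which $\hat\beta_n$ converges in distribution to $\mu$ if and only if*

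$$
\int_{(0,1]}\frac{\mu(d\beta)}{1-\beta}\le1. \tag{2}
$$

*Given $\gamma\in(0,1]$, the sequence can be chosen so that also $\log K_n/\log n\to\gamma$ in probability if and only if, in addition, $\mu([0,\gamma])=1$.*

**Corollary 1.** *For every $\beta\in(0,1)$, taking the supremum over all infinitely exchangeable laws,*

$$
\sup_{\mathbb P}\ \liminf_{n\to\infty}\mathbb P(\hat\theta_n\ge n^\beta)=1-\beta.
$$

The integrand in (2) exceeds one, so every limit law has an atom at zero. In particular $\hat\beta_n$ cannot converge in probability to a positive constant. This confirms the interpretation of the polynomial regime in Ascolani et al. (2026) without either of their assumptions. On the other hand, the atom at zero can be arbitrarily small.

The next theorem concerns growth along the whole sample path.

**Theorem 2.** *For every infinitely exchangeable sequence, almost surely on the event that $\hat\theta_n\ge1$ for all large $n$,*

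$$
\sum_{n\ge2}\frac{\log^+\hat\theta_n}{n\log^2n}<\infty.
$$

*Conversely, let $\gamma\in(0,1)$ and let $f:[1,\infty)\to[1,\infty)$ be nondecreasing with $\sum_{n\ge2}\log f(n)/(n\log^2n)<\infty$. Then there are an i.i.d. sequence and a slowly varying function $\ell$ such that, almost surely, $K_n\sim n^\gamma\ell(n)$ and $\hat\theta_n\ge f(n)$ for all large $n$.*

**Remark 1.** Theorems 1 and 2 and Corollary 1 are proved in the Appendix (Section D). The restrictions follow from Theorem 4 and the constructions from Theorem 5.

### 2.2 The constraint imposed by exchangeability

Let $Z_{i,n}=\sum_{r>i}M_{r,n}$ be the number of blocks of size greater than $i$, so that $Z_{0,n}=K_n$, and let $Z_n=(Z_{i,n})_{i\ge0}$. For a sequence $z$ put $\|z\|=|z_0|+\sum_{i\ge1}|z_i|/i$. Call $z$ *admissible* if it is nonnegative and nonincreasing, with $z_0>0$ and $\|z\|<\infty$. If moreover $z_1>0$, let $s(z)$ be the unique solution $a\in(0,1)$ of

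$$
\frac{z_0}{a}=\sum_{i\ge1}\frac{z_i}{i-a}. \tag{3}
$$

If $z_1=0$, put $s(z)=1$. Define

$$
\tilde\alpha_n=s(Z_n),\qquad\alpha_n^*=s(EZ_n).
$$

Thus $\tilde\alpha_n$ is the MLE obtained by fitting the Sibuya law $q_a(r)=a(1-a)_{r-1}/r!$, $r\ge1$, to the block sizes. The number $\alpha_n^*$ is the $\alpha^*$ of Ascolani et al. (2026), computed from the spectrum $EM_{r,n}/EK_n$ instead of from a limit. Franssen and van der Vaart (2022) use a Poissonized version of it as a centering.

**Theorem 3.** *Let $n\ge2$ and let $X_{1:n}$ be exchangeable, not necessarily extendible. Then*

$$
\sum_{m=2}^n\frac{1-\alpha_m^*}{m-1}\le\log\frac{n}{EK_n}. \tag{4}
$$

**Remark 2.** The proof is in the Appendix (Section A). For the proportion of singletons $\pi_m=EM_{1,m}/EK_m$, the classical identity $EK_m-EK_{m-1}=EM_{1,m}/m$ telescopes to

$$
\prod_{m=2}^n\left(1+\frac{1-\pi_m}{m-1}\right)=\frac n{EK_n};
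$$

see Gnedin et al. (2007, Section 2) for the identity and Dębowski (2023, 2026) for its use in modelling vocabulary growth. This argument does not apply to $\alpha_m^*$, which depends nonlinearly on the whole spectrum. We show instead that $\alpha_m^*$ is the order at which a fractional difference of the sequence $EK_m/m$ vanishes. We then prove a decay bound for monotone sequences with vanishing differences of varying order.

The left side of (4) cannot be multiplied by a constant greater than one. Indeed, for the model of Section 3 with constant exponent $\gamma$, both sides are asymptotic to $(1-\gamma)\log n$.

**Theorem 4.** *For every infinitely exchangeable sequence there is an almost surely finite random variable $C$ such that, for all $n$,*

$$
\sum_{m\le n:\ \hat\theta_m\ge1}\frac{1}{m\log(1+m/\hat\theta_m)}\le\log\left(1+\log\frac n{K_n}\right)+C. \tag{5}
$$

The proof is in the Appendix (Section B). The right side of (5) is at most $\log\log n+O(1)$, which allows an average contribution of $1/(m\log m)$ from each sample size. A sample size with $\hat\theta_m=m^\beta$ contributes about $1/(1-\beta)$ times that amount. The excess has to be offset by sample sizes with $\hat\theta_m<1$, and this is the origin of (2).

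## 3 A model with a varying exponent

Let $b:[0,\infty)\to(0,1)$ be measurable and satisfy the following assumption.

**(V)** There is $c>0$ such that $\min\{b(x),1-b(x)\}\ge c/\log^2(x+2)$ for all $x\ge0$.

Define

$$
D(x)=\int_0^xb(y)\,dy,\qquad R(t)=te^{-D(\log t)},\quad t\ge1.
$$

The function $R$ increases from $1$ to $\infty$, and its local exponent at $t$ is $1-b(\log t)$. By (V),

$$
\sum_{j\ge2}\frac1{R^{-1}(j)}\le\int_1^\infty\frac{dR(t)}t\le\int_0^\infty e^{-D(x)}dx<\infty.
$$

Let $j_0$ be the smallest positive integer with $\sum_{j>j_0}1/R^{-1}(j)<1$. Let $P_b$ be the distribution with atoms of mass $1/R^{-1}(j)$, $j>j_0$, and one further atom carrying the remaining mass. Call $x\ge1$ *flat* if $|b(y)-b(x)|\le x^{-1/2}$ whenever $|y-x|\le x^{1/4}$.

**Theorem 5.** *Suppose (V) holds and the observations are i.i.d. from $P_b$. Almost surely, as $n\to\infty$ through integers for which $x=\log n$ is flat,*

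$$
K_n\sim\Gamma(b(x))R(n),\qquad\log^+\hat\theta_n=\left(x-\frac{D(x)}{b(x)}\right)_++O(x^{9/10}). \tag{6}
$$

**Remark 3.** The proof, in the Appendix (Section C), compares $P_b$ near the scale $1/n$ with an exact power law.

Put $a=1-b(x)$ for the current exponent and $\bar\gamma=1-D(x)/x$ for its running average. Then (6) gives $\hat\beta_n=(\bar\gamma-a)_+/(1-a)+o(1)$. This has the form of the exponent found by Ascolani et al. (2026), but it now occurs for i.i.d. data whenever the current exponent lies below its average. To attain the laws in Theorem 1, we redraw $b$ independently on successive intervals of length about $2\sqrt x$. These are long enough for most points to be flat and short enough for the running average to converge.

## 4 Illustrations

**Limit laws.** The law $w\delta_\beta+(1-w)\delta_0$, with $0<\beta<1$, is attainable exactly when $w\le1-\beta$. If $\delta_\beta$ is replaced by a $\operatorname{Beta}(u,v)$ law with $v>1$, the condition becomes $w\le(v-1)/(u+v-1)$. A uniform component cannot have any positive weight, although the uniform law satisfies every tail bound in Corollary 1. Thus (2) is strictly stronger than those bounds taken together.

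**Rates.** By Theorem 2, i.i.d. data with any Heaps exponent in $(0,1)$ can have $\hat\theta_n\ge n^{1/(\log\log n)^2}$ for all large $n$. Under every infinitely exchangeable law, the event that $\hat\theta_n\ge n^{1/\log\log n}$ for all large $n$ has probability zero.

**Fixed datasets.** A dataset listed in uniformly random order is exchangeable, so Theorem 3 applies to the experiments of Ascolani et al. (2026). Their Table 1 gives $\log(n/K_n)\approx3.79$, $1.83$ and $4.22$ for the Amazon, ListenBrainz and SPGC data. Hence the averages of $\alpha_m^*$, with weights proportional to $1/(m-1)$, are at least $0.75$, $0.89$ and $0.74$. These values lie well above the reported full-sample discounts $0.487$, $0.36$ and $0.409$.

## 5 Discussion

Infinite exchangeability permits a polynomially large strength estimate, but it limits how often the estimate can be that large. Condition (2) and the integral test of Theorem 2 describe this limit exactly.

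These two results are asymptotic and do not give a test at a fixed sample size. An EP law with a large fixed $\theta$ is itself infinitely exchangeable, and we do not bound the constant in (5) uniformly over laws. Moreover, Theorem 2 shows that i.i.d. data can sustain almost polynomial growth forever. A rising plot of $\hat\theta_n$ is therefore not enough, by itself, to reject infinite exchangeability. It would be interesting to find a version of (4) for the observed discounts $\tilde\alpha_m$, with explicit error probabilities.

# Appendix

Throughout, $z_{i,m}=EZ_{i,m}$, $z_m=(z_{i,m})_{i\ge0}$, $k_m=EK_m$ and $d_m=\log(m/K_m)$.

## A Proof of Theorem 3

The proof has two steps:

1. Express equation (3) as the vanishing of a fractional difference (Lemma A.1).
2. Bound the decay of a monotone sequence in terms of the orders of such differences (Lemma A.2).

For a sequence $g(0),g(1),\dots$ and real $a$, the Grünwald–Letnikov difference is

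$$
\nabla^ag(m)=\sum_{j=0}^m\frac{(-a)_j}{j!}\,g(m-j).
$$

It multiplies generating functions by $(1-t)^a$, so $\nabla^a\nabla^{a'}=\nabla^{a+a'}$. For $0<a\le1$,

$$
\nabla^ag(m)=g(m)-\sum_{j=1}^mq_a(j)g(m-j),\qquad q_a(j)\ge0. \tag{A.1}
$$

**Lemma A.1.** *Let $X_{1:n}$ be exchangeable and let $g(j)=k_{j+1}/(j+1)$ for $0\le j<n$. Then $g$ is nonincreasing and, for $1\le m\le n$ and $a\in(0,1)$,*

$$
\nabla^ag(m-1)=q_a(m)\sum_{i=0}^{m-1}\frac{z_{i,m}}{a-i}. \tag{A.2}
$$

*Proof.* By exchangeability, the block sizes of $X_{1:m-1}$ are distributed as those obtained by deleting a uniformly chosen element of $X_{1:m}$. The deletion lowers $Z_{i,m}$ exactly when the element belongs to a block of size $i+1$. Hence

$$
z_{i,m}-z_{i,m-1}=\frac{i+1}m(z_{i,m}-z_{i+1,m}). \tag{A.3}
$$

Put $y_{i,m}=z_{i,m}\,i!\,(m-1-i)!/m!$ for $i\le m-1$. Then $y_{0,m}=g(m-1)$, and (A.3) reads $y_{i+1,m}=y_{i,m-1}-y_{i,m}$ for $i\le m-2$. By induction, $y_{i,m}=(-1)^i\nabla^ig(m-1)$. Taking $i=1$ shows that $g$ is nonincreasing.

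Since $q_a(m)=(-1)^{m-1}a(a-1)\cdots(a-m+1)/m!$, both sides of (A.2) are polynomials in $a$ of degree at most $m-1$. At $a=i\in\{0,\dots,m-1\}$ both equal $(-1)^iy_{i,m}$, so they coincide. $\square$

**Lemma A.2.** *Let $g:\{0,\dots,n\}\to(0,1]$ be nonincreasing with $g(0)=1$. Let $c_1,\dots,c_n\in[0,1]$ satisfy $\nabla^{1-c_m}g(m)\le0$ for $1\le m\le n$. Then*

$$
g(n)\le\exp\left(-\sum_{m=1}^n\frac{c_m}m\right).
$$

*Proof.* Fix $\varepsilon\in(0,1)$. We construct a sequence $\bar g$ that satisfies the same hypotheses with $(c_m-\varepsilon)_+$ in place of $c_m$, and such that

$$
\bar g(n)\ge g(n)\prod_{m:\,c_m\ge\varepsilon}\left(1+\frac\varepsilon m\right). \tag{A.4}
$$

It is obtained by a fractional summation, followed by the removal of all upward steps:

$$
G=\nabla^{-\varepsilon}g,\qquad\bar g(m)=\prod_{j=1}^m\min\left\{1,\frac{G(j)}{G(j-1)}\right\}.
$$

Since $G>0$, the sequence $\bar g$ is positive and nonincreasing, and $\bar g(0)=G(0)=1$.

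We first check the hypothesis on differences. If $c_m<\varepsilon$, it states that $\nabla^1\bar g(m)\le0$, which is true. If $c_m\ge\varepsilon$, put $a=1-c_m+\varepsilon\in(0,1]$. We have $\bar g(m-j)/\bar g(m)\ge G(m-j)/G(m)$ for $1\le j\le m$, so (A.1) gives

$$
\frac{\nabla^a\bar g(m)}{\bar g(m)}\le\frac{\nabla^aG(m)}{G(m)}=\frac{\nabla^{1-c_m}g(m)}{G(m)}\le0.
$$

To prove (A.4), let $\Delta_j=g(j-1)-g(j)\ge0$. For every $c>0$, the identity $\nabla^{1-c}=\nabla^{-c}\nabla^1$ gives

$$
\nabla^{1-c}g(m)=\frac{(c)_m}{m!}\,T(c,m),\qquad T(c,m)=1-\sum_{j=1}^m\Delta_j\prod_{i=m-j+1}^m\frac i{i-1+c}. \tag{A.5}
$$

The function $T(c,m)$ is nondecreasing in $c$. Thus $c_m\ge\varepsilon$ implies $T(\varepsilon,m)\le T(c_m,m)\le0$, that is,

$$
G(m)-G(m-1)=\nabla^{1-\varepsilon}g(m)\le0\qquad\text{if }c_m\ge\varepsilon. \tag{A.6}
$$

Next take $c=1+\varepsilon$ in (A.5), to get $G(m)=T(1+\varepsilon,m)\prod_{j=1}^m(1+\varepsilon/j)$. The factors $i/(i+\varepsilon)$ are less than one and increase with $i$. Hence $T(1+\varepsilon,m)$ is at least $g(m)$ and is nonincreasing in $m$. It follows that

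$$
G(n)\ge g(n)\prod_{m=1}^n\left(1+\frac\varepsilon m\right),\qquad\frac{G(m)}{G(m-1)}\le1+\frac\varepsilon m. \tag{A.7}
$$

Now $\bar g(n)=G(n)/\prod_{m=1}^n\max\{1,G(m)/G(m-1)\}$. By (A.6) and (A.7), the denominator is at most $\prod_{m:\,c_m<\varepsilon}(1+\varepsilon/m)$, and (A.4) follows.

Apply the construction $\lfloor1/\varepsilon\rfloor$ times. The last sequence obtained is bounded by one, so

$$
1\ge g(n)\prod_{m=1}^n\left(1+\frac\varepsilon m\right)^{\lfloor c_m/\varepsilon\rfloor}.
$$

Letting $\varepsilon\to0$ completes the proof. $\square$

*Proof of Theorem 3.* If $\mathbb P(X_1=X_2)=0$, both sides of (4) vanish. Otherwise $z_{1,m}>0$ for $m\ge2$, and (3) and (A.2) give $\nabla^{\alpha_m^*}g(m-1)=0$. Apply Lemma A.2 on $\{0,\dots,n-1\}$ with $c_{m-1}=1-\alpha_m^*$. $\square$

## B Proof of Theorem 4

We use three known facts.

* **(F1)** The partition generated by an infinitely exchangeable sequence is a mixture of the following schemes (Kingman, 1978). Observations fall independently into boxes $0,1,2,\dots$ with probabilities $p_0,p_1,p_2,\dots$. Those in a box $j\ge1$ form one block, and those in box $0$ are singletons.
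* **(F2)** In such a scheme with $p_0=0$, we have $K_m/k_m\to1$ almost surely and $k_m/m\to0$ (Karlin, 1967; Gnedin et al., 2007, Section 3 and Proposition 2). For finitely many boxes this is immediate.
* **(F3)** The box counts are negatively associated (Dubhashi and Ranjan, 1998). Hence nondecreasing functions of distinct counts are nonpositively correlated, and sums of nondecreasing indicators of distinct counts obey the Chernoff bounds for independent indicators. In particular $\operatorname{Var}Z_{i,m}\le z_{i,m}\le k_m$.

The proof has three steps:

1. Bound the summands of (5) in terms of $\tilde\alpha_m$ (Lemma B.1).
2. Replace $\tilde\alpha_m$ by $\alpha_m^*$ with a summable error (Lemmas B.2 and B.3).
3. Sum by means of Theorem 3.

For a sample with $1<K_n<n$, abbreviate $(K,Z_i,d,\tilde\alpha,\alpha,\theta)=(K_n,Z_{i,n},d_n,\tilde\alpha_n,\hat\alpha_n,\hat\theta_n)$. Let $h(a)=\sum_{i\ge1}Z_i/(i-a)$. This function increases on $[0,1)$, and $h(\tilde\alpha)=K/\tilde\alpha$. Differentiating the logarithm of (1) gives

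$$
\sum_{i=1}^{K-1}\frac1{\theta+i\alpha}=\sum_{i=1}^{n-1}\frac1{\theta+i},\qquad A:=\sum_{i=1}^{K-1}\frac i{\theta+i\alpha}\le h(\alpha), \tag{B.1}
$$

with equality in the second relation if $\alpha>0$.

**Lemma B.1.** *Let $n\ge11$ and $\theta\ge1$. Put $L=\sum_{i=0}^{n-1}(\theta+i)^{-1}$ and $\Lambda=\log(1+n/\theta)$. Then*

$$
d\le(1-\alpha)L,\qquad\theta\le\frac Kd,\qquad\frac KA\le\alpha+\frac3L,\qquad d-4\le(1-\tilde\alpha)\Lambda.
$$

*Proof.* Let $w_i=(\theta+i\alpha)^{-1}$ for $0\le i<K$. By (B.1), $\sum_iw_i=L$, and hence $K=\theta L+\alpha A$. Also by (B.1),

$$
\frac K{\theta+K}\sum_{i=K}^{n-1}\frac1i\le\sum_{i=K}^{n-1}\frac1{\theta+i}=(1-\alpha)\sum_{i=0}^{K-1}\frac{iw_i}{\theta+i}\le\frac K{\theta+K}(1-\alpha)L.
$$

Since $\sum_{i=K}^{n-1}1/i\ge d$, the first inequality follows. The second follows from $\theta d\le\theta L\le K$.

Since $w_i\le1/\theta$,

$$
\theta L^2=\theta\sum_iw_i\Big(w_i+2\sum_{j<i}w_j\Big)\le\sum_i(2i+1)w_i=2A+L.
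$$

Moreover $\theta L\ge\sum_{i=1}^n1/i\ge3$, so $L\le\theta L^2/3$ and therefore $\theta L^2\le3A$. This gives $K/A=\alpha+\theta L/A\le\alpha+3/L$.

If $\tilde\alpha\ge\alpha$, then $K/\tilde\alpha\ge h(\alpha)\ge A$. Otherwise $\tilde\alpha<\alpha$. In both cases $\tilde\alpha\le\alpha+3/L$, so $d\le(1-\tilde\alpha)L+3$. Finally, $L\le1+\Lambda$ by comparison with an integral. $\square$

**Lemma B.2.** *If $z$ and $z'$ are admissible, then $z_0\,\{s(z)-s(z')\}_+^2\le\|z-z'\|$.*

*Proof.* Suppose $a=s(z)>a'=s(z')$, and let $\phi_z(t)=\sum_{i\ge1}tz_i/(i-t)$. Since $\phi_z(t)/t$ is nondecreasing, $\phi_z(a')\le z_0a'/a$; this also holds when $z_1=0$. Using $\phi_{z'}(a')=z_0'$ and $i-a'\ge i(1-a')$, we obtain

$$
z_0(a-a')\le z_0-\phi_z(a')=(z_0-z_0')+\phi_{z'}(a')-\phi_z(a')\le\frac{\|z-z'\|}{1-a'}\le\frac{\|z-z'\|}{a-a'}.\qquad\square
$$

**Lemma B.3.** *Consider a scheme as in (F1) with $p_0<1$. Put $\delta_m=\log(m/k_m)$ and $e_m=(\alpha_m^*-\tilde\alpha_m)_+$. Then $\sum_{m\ge2}e_m/(m\delta_m)<\infty$ almost surely.*

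*Proof.* By Lemma A.1, $\delta_m\ge\delta_2>0$. By (F3), $E\|Z_m-z_m\|\le(2+\log m)k_m^{1/2}$, so Lemma B.2 and Jensen's inequality give

$$
Ee_m\le(2+\log m)^{1/2}k_m^{-1/4}.
$$

For the indices with $k_m\ge\log^8m$, this is $O((\log m)^{-3/2})$. Their contribution to the series therefore has finite expectation.

For the other indices we use $u_m=\sum_{i\ge0}z_{i,m}/(i+1)$. We have $u_1=1$, and (A.3) gives $u_m-u_{m-1}=k_m/m$. By (3), $u_m\le k_m+k_m/\alpha_m^*$, so $e_m\le\alpha_m^*\le2k_m/u_m$. If $k_m<\log^8m$ and $m$ is large, then $u_m\le k_m(1+\log m)\le2\log^9m$, and hence $\delta_m\ge(\log m)/2\ge u_m^{1/9}/4$. Therefore

$$
\frac{e_m}{m\delta_m}\le8\,\frac{u_m-u_{m-1}}{u_m^{10/9}}\le8\int_{u_{m-1}}^{u_m}u^{-10/9}\,du,
$$

and these integrals have a finite sum. $\square$

*Proof of Theorem 4.* By (F1) we may condition on $(p_j)_j$, and all expectations below refer to the resulting scheme. If $p_0=1$, the sum in (5) is empty. Suppose $p_0<1$, and write $\Lambda_m=\log(1+m/\hat\theta_m)$ when $\hat\theta_m\ge1$. By Theorem 3,

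$$
S_n:=\sum_{m=2}^n\frac{1-\alpha_m^*}m\le\delta_n. \tag{B.2}
$$

*The case $p_0=0$.* By (F2), $\delta_m\to\infty$ and $d_m-\delta_m\to0$ almost surely. For all large $m$ with $\hat\theta_m\ge1$, Lemma B.1 and (B.2) give

$$
\frac1{m\Lambda_m}\le\frac{1-\alpha_m^*+e_m}{m(\delta_m-5)}\le\frac{S_m-S_{m-1}}{\max\{S_m-5,1\}}+\frac{2e_m}{m\delta_m}.
$$

The last term is summable by Lemma B.3. The sum of the preceding term over $m\le n$ is at most

$$
\int_0^{\delta_n}\frac{dy}{\max\{y-5,1\}}\le6+\log(1+\delta_n).
$$

Since $d_n-\delta_n\to0$, this proves (5).

*The case $0<p_0<1$.* We show that the whole series in (5) converges. For each $J$, the number of occupied boxes $j\ge1$ is at most $J$ plus the number of observations in boxes $j>J$. It is therefore $o(m)$ almost surely. Thus $K_m/m\to p_0$ and $Z_{1,m}=o(m)$, and both $d_m$ and $\delta_m$ tend to $\log(1/p_0)\in(0,\infty)$. Since $\sum_iZ_{i,m}=m$, for every integer $I\ge1$ we have $\sum_{i\ge2}Z_{i,m}/(i-1)\le IZ_{1,m}+m/I$. This sum is then also $o(m)$.

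At a large sample size $m$ with $\hat\theta_m\ge1$, Lemma B.1 and (B.1) give

$$
\frac K{1+3/d}\le A\le\frac{Z_1}{1-\alpha}+o(m)\le\frac{Z_1L}d+o(m).
$$

Hence $Z_1L/K\ge c_0$ eventually, for a constant $c_0>0$. By (3), $\tilde\alpha Z_1\le(1-\tilde\alpha)K$, which together with $Z_1\le K$ gives $Z_1\le2(1-\tilde\alpha)K$. Also $L\le2\Lambda_m$, because $1/(\theta+i)\le2/(\theta+i+1)$. We conclude that

$$
\frac1{m\Lambda_m}\le\frac4{c_0}\cdot\frac{1-\alpha_m^*+e_m}m.
$$

As $\delta_m$ is bounded, the right side is summable by (B.2) and Lemma B.3. $\square$

## C Proof of Theorem 5

Lemma B.1 bounds $\hat\theta_n$ from above, and we first give a bound from below. As in Ascolani et al. (2026, Appendix A), it comes from comparing the score equations with integrals. We keep the abbreviations used in (B.1).

**Lemma C.1.** *Suppose $1<K<n$ and $Z_1\ge2$. Then*

$$
\alpha\le\tilde\alpha\,\frac{1+(\log n)/K}{1-1/Z_1}. \tag{C.1}
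$$

*Moreover, for every $\bar\alpha\in(0,1)$ with $\bar\alpha\ge\alpha$,*

$$
\log\frac n{\theta_++2}\le\frac{d+3-\log\bar\alpha}{1-\bar\alpha}. \tag{C.2}
$$

*Proof.* For (C.1) we may assume $\alpha>\tilde\alpha$. Then equality holds in (B.1), and $\theta>-\alpha$ gives

$$
\alpha h(\alpha)=K-1-\theta\sum_{i=1}^{n-1}\frac1{\theta+i}\le K+\log n+\frac\alpha{1-\alpha}\le K+\log n+\frac{\alpha h(\alpha)}{Z_1}.
$$

Since $h(\alpha)\ge K/\tilde\alpha$, we obtain (C.1).

For (C.2) we may assume $\theta\le n$, since otherwise its left side $T$ is negative. Remove the terms $i=1$ from the first relation in (B.1), using $1/(\theta+\alpha)\ge1/(\theta+1)$. Comparison with integrals then gives

$$
\frac1{\bar\alpha}\log\frac{K\bar\alpha}{\theta_++2}\le\sum_{i=2}^{K-1}\frac1{\theta+i\alpha}\le\sum_{i=2}^{n-1}\frac1{\theta+i}\le1+\log\frac{\theta_++n}{\theta_++1}\le3+T.
$$

The first expression equals $(T-d+\log\bar\alpha)/\bar\alpha$, and rearranging gives (C.2). $\square$

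*Proof of Theorem 5.* Let $x=\log n$ be flat and put $a=1-b(x)$. By (V), both $1/a$ and $1/b(x)$ are $O(\log^2x)$.

*Step 1: the expected spectrum.* Let $\nu(t)$ be the number of atoms of $P_b$ with mass at least $1/t$. Then $\nu-R$ is bounded on $[1,\infty)$. Let $f_i$ be the $\operatorname{Beta}(i+1,n-i)$ density. Since $\mathbb P\{\operatorname{Bin}(n,p)>i\}=\int_0^pf_i(u)\,du$,

$$
z_{i,n}=\int_0^1\nu(1/u)f_i(u)\,du,\qquad0\le i<n.
$$

Replacing $\nu(t)$ by $R(n)(t/n)^a$ turns this integral into

$$
y_i=\kappa\,\frac{(1-a)_i}{i!},\qquad\kappa=R(n)\,\frac{\Gamma(1-a)\Gamma(n+1)}{n^a\,\Gamma(n+1-a)}\sim\Gamma(b(x))R(n).
$$

Define $y_i$ by this formula for all $i\ge0$. For $i\ge1$ we have $y_i/(i-a)=\kappa q_a(i)/a$. Hence $s(y)=a$, and

$$
\sum_{i\ge n}\frac{y_i}i\le\frac\kappa a\sum_{i\ge n}q_a(i)=\frac\kappa a\prod_{j=1}^{n-1}\left(1-\frac aj\right)\le\frac{\kappa n^{-a}}a.
$$

By the binomial theorem,

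$$
\sum_{i=0}^{n-1}\frac{f_i(u)}{i+1}=\frac{1-(1-u)^n}u\le\min\{n,1/u\}.
$$

The substitution $1/u=ne^v$ therefore yields

$$
\|z_n-y\|\le O(x)+\frac{\kappa n^{-a}}a+2R(n)\int_{-x}^\infty\left|\frac{R(ne^v)}{R(n)}-e^{av}\right|\min\{1,e^{-v}\}\,dv.
$$

Here $R(ne^v)/R(n)=\exp\int_x^{x+v}\{1-b(t)\}\,dt$. For $|v|\le x^{1/4}$, flatness shows that this ratio is $e^{av}\{1+O(x^{-1/4})\}$. That range contributes $O(x^{-1/4})\{1/a+1/b(x)\}$ to the integral. For $|v|>x^{1/4}$ and large $x$, assumption (V) bounds the integrand by

$$
2\exp\{-c|v|/\log^2(x+|v|+2)\}\le2\exp(-|v|^{1/2}).
$$

Finally, $1\le\Gamma(b(x))\le1/b(x)$ and $\log R(n)\ge cx/\log^2(x+2)$. Consequently

$$
\|z_n-y\|=O(\kappa x^{-1/4}\log^2x). \tag{C.3}
$$

*Step 2: the observed spectrum.* By (F3), for each $i$,

$$
\mathbb P\big(|Z_{i,n}-z_{i,n}|>k_n^{2/3}\big)\le2\exp(-k_n^{1/3}/3).
$$

By (C.3), $k_n\sim\kappa$, which exceeds every power of $\log n$. A union bound over $i<n$ and the Borel–Cantelli lemma show that, almost surely, $\|Z_n-z_n\|\le(2+x)k_n^{2/3}$ eventually. Thus (C.3) holds almost surely with $Z_n$ in place of $z_n$. Since $y_0=\kappa$ and $y_1=\kappa b(x)$, this and Lemma B.2, applied in both directions, give

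$$
K_n\sim\kappa,\qquad Z_{1,n}\sim\kappa b(x),\qquad\tilde\alpha_n=a+O(x^{-1/8}\log x).
$$

In particular, the first part of (6) holds, $1<K_n<n$ eventually, and $d_n=D(x)+O(\log\log x)$.

*Step 3: the strength estimate.* Suppose $\hat\theta_n\ge1$. By Lemma B.1 and Step 2,

$$
\log(1+n/\hat\theta_n)\ge\frac{d_n-4}{1-\tilde\alpha_n}=\frac{D(x)}{b(x)}+O(x^{9/10}).
$$

The right side diverges by (V), so the left side is $x-\log\hat\theta_n+o(1)$. This proves the upper bound on $\log^+\hat\theta_n$ in (6), which is trivial when $\hat\theta_n<1$.

For the lower bound take $\bar\alpha=a+x^{-1/9}$. By (C.1) and Step 2, $\hat\alpha_n\le\bar\alpha<1$ eventually. Then (C.2) gives

$$
\log^+\hat\theta_n+\log3\ge x-\frac{d_n+3-\log\bar\alpha}{1-\bar\alpha}=x-\frac{D(x)}{b(x)}+O(x^{8/9}\log^4x).
$$

Since also $\log^+\hat\theta_n\ge0$, the proof is complete. $\square$

## D Proofs of Theorems 1 and 2 and Corollary 1

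### D.1 Limit laws

*Proof of necessity in Theorem 1.* For $\varepsilon>0$ consider the bounded continuous function

$$
\varphi_\varepsilon(\beta)=\frac{\min\{\beta/\varepsilon,1\}}{1-\beta+\varepsilon},\qquad0\le\beta\le1.
$$

If $\hat\beta_m>0$, then $\hat\theta_m>1$ and, for large $m$,

$$
\log(1+m/\hat\theta_m)\le\log2+(1-\hat\beta_m)\log m\le(1-\hat\beta_m+\varepsilon)\log m.
$$

Theorem 4 therefore gives, almost surely,

$$
\limsup_{n\to\infty}\frac1{\log\log n}\sum_{m=2}^n\frac{\varphi_\varepsilon(\hat\beta_m)}{m\log m}\le1.
$$

These averages are uniformly bounded, and $\sum_{m=2}^n1/(m\log m)=\log\log n+O(1)$. By the reverse Fatou lemma,

$$
\liminf_{n\to\infty}E\varphi_\varepsilon(\hat\beta_n)\le1. \tag{D.1}
$$

If $\hat\beta_n$ converges in distribution to $\mu$, then $\int\varphi_\varepsilon\,d\mu\le1$. Letting $\varepsilon\downarrow0$ gives (2) by monotone convergence.

If all observations are distinct, then $\hat\beta_n=0$. Otherwise $\liminf d_n>0$ almost surely, as seen in the proof of Theorem 4, and Lemma B.1 gives $\hat\beta_n\le\log K_n/\log n+o(1)$. Hence $\mu([0,\gamma])=1$ whenever $\log K_n/\log n\to\gamma$ in probability. $\square$

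*Proof of sufficiency in Theorem 1.* Let $\mu$ satisfy (2) and $\mu([0,\gamma])=1$. The choice $\gamma=1$ covers the first assertion. Let $\rho$ be the integral in (2). Then $\mu(\{0\})>0$ and $1-\mu(\{0\})\le\rho\le1$. For $B\sim\mu$ define

$$
Y=\begin{cases}1/(1-B)&\text{if }B>0,\\(1-\rho)/\mu(\{0\})&\text{if }B=0.\end{cases}
$$

The second value lies in $[0,1]$. Therefore

$$
EY=1,\qquad(1-\gamma)Y\le1,\qquad\psi(Y)=B,
$$

where $\psi(y)=1-1/\max\{y,1\}$.

Let $Y_0,Y_1,\dots$ be independent copies of $Y$. Put $\eta_j=1-\gamma$ if $\gamma<1$, and $\eta_j=1/\log(j+8)$ if $\gamma=1$. Let $\lambda_j=1/\log^2(j+8)$, and let $b_j$ be the point of $[\lambda_j,1-\lambda_j]$ nearest to $\eta_jY_j$. Then

$$
E\left|\frac{b_j}{\eta_j}-Y_j\right|\le\frac{\lambda_j}{\eta_j}+E\left(Y-\frac1{\eta_j}\right)_+\longrightarrow0. \tag{D.2}
$$

With $V$ uniform on $(0,1)$ and independent of $(Y_j)_j$, set

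$$
J(x)=\lfloor\sqrt x+V\rfloor,\qquad b(x)=b_{J(x)}.
$$

Every realization of $b$ satisfies (V). Given $b$, let the observations be i.i.d. from $P_b$. This sequence is infinitely exchangeable.

The probability that $J$ is not constant on $[x-x^{1/4},x+x^{1/4}]$ is $O(x^{-1/4})$. Thus $x=\log n$ is flat with probability tending to one. Applying Theorem 5 conditionally on $b$, we obtain

$$
\hat\beta_n=\psi\left(\frac{xb(x)}{D(x)}\right)+o_p(1),\qquad\frac{\log K_n}{\log n}=1-\frac{D(x)}x+o_p(1). \tag{D.3}
$$

Now condition on $V$, and let $\omega_j(x)$ be $\eta_j$ times the length of $\{y\in[0,x]:J(y)=j\}$. Then

$$
D(x)=\sum_j\omega_j(x)\frac{b_j}{\eta_j},\qquad\sum_j\omega_j(x)\sim x\eta_{J(x)},\qquad\max_j\omega_j(x)=O(\sqrt x).
$$

The largest normalized weight tends to zero. Hence the weighted average of the $Y_j$ tends to $EY=1$ in $L^1$: this follows from a variance bound when $Y$ is bounded, and by truncation in general. By (D.2), the same holds for the weighted average of the $b_j/\eta_j$, so $D(x)/(x\eta_{J(x)})\to1$ in probability. Again by (D.2), $b(x)/\eta_{J(x)}$ converges in distribution to $Y$.

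It follows that $xb(x)/D(x)$ converges in distribution to $Y$ and that $D(x)/x\to1-\gamma$ in probability. Both statements hold for each value of $V$, and hence unconditionally. Since $\psi$ is continuous, (D.3) completes the proof. $\square$

*Proof of Corollary 1.* For $\varepsilon<\beta$ we have $\varphi_\varepsilon(\hat\beta_n)\ge\mathbf 1\{\hat\theta_n\ge n^\beta\}/(1-\beta+\varepsilon)$. The upper bound follows from (D.1) by letting $\varepsilon\downarrow0$. For the lower bound, apply Theorem 1 to $(1-\beta')\delta_{\beta'}+\beta'\delta_0$ and let $\beta'\downarrow\beta$. $\square$

### D.2 The integral test

*Proof of Theorem 2.* Work on the event that $\hat\theta_m\ge1$ for all large $m$. There the observations are not all distinct, so $\liminf d_m>0$ almost surely, and Lemma B.1 shows that $\hat\theta_m/m$ is bounded. By convexity of $t\mapsto1/t$,

$$
\frac1{\log(1+m/\hat\theta_m)}-\frac1{\log m}\ge\frac{\log m-\log(1+m/\hat\theta_m)}{\log^2m}=\frac{\log\hat\theta_m-O(1)}{\log^2m}.
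$$

Divide by $m$ and sum. By Theorem 4, the partial sums on the left are bounded above. Since $\sum_m1/(m\log^2m)<\infty$, the first assertion follows.

For the converse, put $F(x)=\log f(e^x)$. As $F$ is nondecreasing, the hypothesis gives $\int_1^\infty F(x)x^{-2}dx<\infty$, and hence $F(x)=o(x)$. For $x\ge1$ let

$$
\Phi(x)=x^{19/20}+\int_x^{ex}\frac{F(y)}y\,dy.
$$

Then $F(x)\le\Phi(x)-x^{19/20}\le F(ex)$, so $\Phi(x)=o(x)$ and $\int_1^\infty\Phi(x)x^{-2}dx<\infty$. Moreover $\Phi$ is Lipschitz, because $\{F(ex)-F(x)\}/x$ is bounded. Define

$$
D_0(x)=x\left(1-\gamma-\int_x^\infty\frac{\Phi(y)}{y^2}\,dy\right).
$$

Differentiation gives

$$
D_0'(x)=\frac{D_0(x)+\Phi(x)}x\longrightarrow1-\gamma,\qquad D_0''(x)=\frac{\Phi'(x)}x=O(1/x)\quad\text{a.e.} \tag{D.4}
$$

Choose $x_0$ so large that $D_0(x)/x$ and $D_0'(x)$ stay in a compact subset of $(0,1)$ for $x\ge x_0$. Put $b=D_0(x_0)/x_0$ on $[0,x_0)$ and $b=D_0'$ on $[x_0,\infty)$. Then (V) holds and $D=D_0$ on $[x_0,\infty)$. By (D.4), every large $x$ is flat and

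$$
x-\frac{D(x)}{b(x)}=\frac{\Phi(x)}{b(x)}\ge F(x)+x^{19/20}.
$$

For i.i.d. observations from $P_b$, Theorem 5 now gives $\log^+\hat\theta_n>\log f(n)\ge0$ for all large $n$, almost surely. Hence $\hat\theta_n\ge f(n)$ eventually. The same theorem gives $K_n\sim\Gamma(1-\gamma)R(n)$, and $R$ is regularly varying with index $\gamma$ because $b(x)\to1-\gamma$. $\square$
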